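# Offline Alignment without a Realizable Reward: Tight Bounds on the Number of Responses per Prompt

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-Play with Adversarial Critic (SPAC; Ji et al., 2024) learns from $n$ preference pairs at rate $\sqrt{\log|\Pi|/n}$ under single-policy coverage, without evaluating the policy that produced the data. Its analysis assumes a realizable reward. We determine what can be guaranteed if the class $\Pi$ is only assumed to contain an optimal policy.

With pairs and coverage constant $C>2$, every algorithm has constant worst-case suboptimality for every $n$. This holds even if the algorithm is given a reward model that is exact on the support of the data. With $k$ responses per prompt and a deterministic optimal policy, we give the error floor in closed form, up to a factor of four, in terms of a Chebyshev polynomial. We also find the exact leading constant in the finite-sample exponent. For optimal policies of min-entropy at most $\log S$ and $C\ge8$, we show that $\Theta(\sqrt{CS}\log(1/\varepsilon))$ responses per prompt are necessary and sufficient for small error $\varepsilon$. Recovering the $\widetilde O(n^{-1/2})$ rate takes $\Theta(CS\log n)$ responses per prompt.

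## 1 Introduction

Preference datasets for large language models (LLMs) are often generated by models that the learner cannot evaluate. The learner must then avoid responses that the data do not cover without knowing which responses those are. SPAC (Ji et al., 2024) does this with an adversarial critic. It uses the reference policy only through logged responses, and its statistical error depends on the model class only through $\log|\Pi|$.

The guarantee requires the true reward to lie in the critic class induced by $\Pi$. Because the induced critics are log-ratios of policies, $\Pi$ must contain an exponential tilt of each iterate by the true reward. This is a statement about all responses, including those that are never logged. Ji et al. regard the assumption as a simplification and suggest replacing it by an approximation error.

There are two natural ways to weaken it. One can ask only that $\Pi$ contain an optimal policy, or only that the critic be accurate on the data distribution. We show that **even both conditions together do not allow consistent learning from pairs**. The missing information can be supplied by more responses to the same prompt, which need no labels, and we determine how many are required.

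Our contributions are as follows.

(i) For deterministic optimal policies, we determine the minimax error floor within a factor of four, for every number $k\ge2$ of responses and every coverage constant $C>2$. We also obtain the sharp finite-sample exponent.

(ii) For stochastic optimal policies of min-entropy at most $\log S$, we show that the difficulty is governed by the product $CS$. We determine the tradeoff between prompts and responses up to constants in the exponent.

(iii) We give a matching self-play algorithm. It uses one comparison per prompt and needs neither a reward class nor the likelihoods of the reference policy.

### Related Work

**Provable offline alignment.** Zhu et al. (2023), Zhan et al. (2024), Ji et al. (2024) and Huang et al. (2025) obtain single-policy guarantees by realizing the reward, explicitly or through a regularized optimal policy. The doubly robust method of Xu et al. (2025) needs a correct model of either the preferences or the reference policy. We study the case in which neither is available. Lee et al. (2026) prove lower bounds for reward learning with a positive mean-squared approximation error. In our instances this error is zero on the data distribution.

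**Unknown logging policies.** The closest results concern evaluation. Ma et al. (2022) use Chebyshev polynomials for off-policy evaluation in multi-armed bandits, given a lower bound on all logging probabilities. They build on the support-size estimator of Wu and Yang (2019), whose square-root exponent reappears in our finite-sample rate. Lee and Weidner (2021) bound treatment effects using polynomials in an unknown propensity when each covariate value is shared by a few units. Our problem is policy optimization from comparisons, with coverage of only one unknown policy. To our knowledge, its error floor and its dependence on entropy have not been determined before. The value $C=2$ is also the threshold for behavior cloning in Rashidinejad et al. (2021).

**Binomial mixtures.** Tian et al. (2017) and Vinayak et al. (2019) identify the resolution $\min\{k,\sqrt{k\log n}\}$ for learning a mixing distribution from $n$ binomial counts. Our sharp exponent uses the Legendre–Hahn decomposition of the binomial kernel. It goes back to Derriennic (1981) and is used for density estimation by Lee and Kennedy (2026).

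**Dual polynomials.** Our stochastic construction adapts ideas from approximate degree: interpolation at square nodes with an extra node (Špalek, 2008), and removal of heavy points by a moment-preserving correction (Razborov and Sherstov, 2010; Bun et al., 2018). We prove the versions that we need.

**Notation.** We write $\sigma$ for the sigmoid function and $T_L$ for the Chebyshev polynomial with $T_L(\cos t)=\cos Lt$. The Bernstein basis of degree $k$ is $p_j(u)=\binom kj u^j(1-u)^{k-j}$, for $0\le j\le k$. Logarithms are natural.

## 2 Preliminaries

**Offline alignment.** Let $\mathcal X$ and $\mathcal Y$ be finite sets of prompts and responses, $\rho$ a prompt distribution, and $r^\star:\mathcal X\times\mathcal Y\to[-R,R]$ the latent reward. A policy is optimal if it is supported on maximizers of $r^\star(x,\cdot)$ at every $x$. Define
$$\mathrm{SubOpt}(\pi)=\mathbb E_{x\sim\rho}\Big[\max_y r^\star(x,y)-\mathbb E_{y\sim\pi(\cdot|x)}r^\star(x,y)\Big].$$

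**Data with $k$ responses.** The dataset has $n$ i.i.d. records. Record $i$ contains a prompt $x_i\sim\rho$ and $k\ge2$ independent responses from $\pi_{\rm ref}(\cdot|x_i)$. The first two are ordered as $(y_i^w,y_i^l)$ by the Bradley–Terry model, in which $y$ beats $y'$ with probability $\sigma(r^\star(x_i,y)-r^\star(x_i,y'))$. The case $k=2$ is the data model of SPAC.

The learner knows $\rho$ and a finite policy class $\Pi$, and has no other access to $\pi_{\rm ref}$ or $r^\star$. It may generate freely from its own policies, use unlimited computation, and output any policy. Our lower bounds remain valid if the exact rewards of all logged responses are revealed, so they also cover rankings and ratings.

## 3 Self-Play with Polynomial Critic (SPPC)

A candidate response can fail in two ways. If the reference policy often produces it, comparisons can show that it is worse than an optimal response. If the reference policy rarely produces it, a penalty must take the place of those comparisons. SPPC computes this penalty from counts.

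Let $g_\pi(x)$ be a most likely response of $\pi$, with ties broken by a fixed rule. Let $N_i(\pi)$ count the occurrences of $g_\pi(x_i)$ in record $i$. A penalty $b:\{0,\dots,k\}\to\mathbb R$ has conditional mean
$$q(u)=\sum_{j=0}^k b(j)p_j(u),\qquad u=\pi_{\rm ref}(g_\pi(x_i)|x_i).$$
Every polynomial $q$ of degree at most $k$ arises from exactly one $b$.

**Algorithm 1 (SPPC).** *Input:* the data, the class $\Pi$, a polynomial $q$ with coefficients $b$, and a weight $\lambda$.

1. For $\pi,\pi'\in\Pi$, let $I_i(\pi,\pi')=\mathbf 1\{(y_i^w,y_i^l)=(g_\pi(x_i),g_{\pi'}(x_i))\}$ and
$$\widehat G(\pi,\pi')=\frac1n\sum_{i=1}^n\Big[b(N_i(\pi'))-b(N_i(\pi))+\lambda\big(I_i(\pi,\pi')-I_i(\pi',\pi)\big)\Big].$$
2. Find $\widehat p\in\Delta(\Pi)$ such that $\sum_{\pi'}\widehat p(\pi')\widehat G(\pi,\pi')\le0$ for all $\pi\in\Pi$.
3. Return the policy $\widehat\pi$ that draws $\pi'\sim\widehat p$ and answers $g_{\pi'}(x)$.

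The matrix $\widehat G$ is skew-symmetric, so $\widehat p$ exists by the minimax theorem. It is a von Neumann winner in the sense of Dudík et al. (2015). As in SPAC, the objective adds an imitation term to a weighted preference term. We use SPPC to establish statistical tightness and make no claim that it scales to LLMs.

## 4 Theoretical Limits and Guarantees

**Assumption 1 (Realizable policy).** The class $\Pi$ contains an optimal policy $\pi^\star$.

**Assumption 2 (Coverage and entropy).** For a known $C$ and a known positive integer $S$, this policy satisfies $\pi^\star(y|x)\le C\pi_{\rm ref}(y|x)$ and $\max_{y'}\pi^\star(y'|x)\ge1/S$ for all $x,y$.

The entropy condition always holds with $S=|\mathcal Y|$, and $S=1$ means that $\pi^\star$ is deterministic. For an integer $d\ge1$, define
$$\mathfrak R_n=\sup_{\mathcal X,\mathcal Y,\rho,\ |\Pi|\le2^d}\ \inf_{\widehat\pi}\ \sup_{\pi_{\rm ref},r^\star}\mathbb E\,\mathrm{SubOpt}(\widehat\pi),\qquad \mathfrak R_\infty=\lim_{n\to\infty}\mathfrak R_n,$$
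where the inner supremum is subject to both assumptions. Like the bound for SPAC, these quantities allow no dependence on $|\mathcal X|$.

For $M:=CS>2$, set
$$\omega=2\operatorname{artanh}\frac1{\sqrt{M-1}},\qquad \tau_L=T_L\Big(\frac M{M-2}\Big)=\cosh(\omega L),\qquad \Gamma_L=\prod_{i=1}^L\frac{k+1+i}{k+1-i}\quad(0\le L\le k).$$
A critic of degree $L$ will have bias of order $1/\tau_L$ and a sample cost governed by $\Gamma_L$.

**Theorem 1.** Let $k'$ be the largest odd integer at most $k$, and let $\ell=\log(n/d)$.

**(a) Error floor.** If $S=1$ and $C>2$, then
$$\frac R{1+\tau_{k'}}\le\mathfrak R_\infty\le\frac{4R}{1+\tau_{k'}}.$$
For every $S$ and $C\ge8$,
$$\frac R{140}\,e^{-24k/\sqrt{CS}}\le\mathfrak R_\infty\le8R\,e^{-k/\sqrt{CS}}.$$

**(b) Finite samples.** If $R\ge1$, $C\ge8$ and $\ell\ge\max\{10\log(kM),\,k/M\}$, then
$$\frac R{140}\,e^{-72\Lambda}\le\mathfrak R_n\le18R\,e^{-\Lambda/10},\qquad \Lambda=\sqrt{\frac{k\min\{k,\ell\}}{CS}}.$$

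**(c) Sharp exponent.** Let $S=1$, $R\ge1$, $C\ge3$ and $L_\star=\max\{L\le k:\Gamma_L\le n/d\}$. Along any parameter sequence with $\log(kC)+k/C=o(\ell)$ and $\omega L_\star\to\infty$,
$$\mathfrak R_n=R\exp\big(-(1+o(1))\,\omega L_\star\big).$$
If also $C\to\infty$ and $\ell=o(k)$, this equals $R\exp\big(-(2+o(1))\sqrt{k\ell/C}\big)$.

The theorem follows from three non-asymptotic bounds.

**Proposition 2 (Upper bound).** Let $M>2$ and let $L\le k$ be odd. Run SPPC with
$$q(u)=\frac{1+T_L\big(\frac{M(1-2u)}{M-2}\big)}{1+\tau_L},\qquad \lambda=\frac{ML^2}{\tanh R}.$$
With probability at least $1-\delta$,
$$\mathrm{SubOpt}(\widehat\pi)\le\frac{4R}{1+\tau_L}+2R\Big(2\sqrt{(k+1)\Gamma_L}+\lambda\Big)\sqrt{\frac{2\log(|\Pi|/\delta)}n}.\tag{1}$$
With $q(u)=(1-u)^k$ and $\lambda=Mk/(2\tanh R)$, the bound is instead
$$2Re^{-k/M}+2R(2+\lambda)\sqrt{2\log(|\Pi|/\delta)/n}.\tag{2}$$
Both bounds hold in expectation with $\delta$ replaced by $1$.

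**Proposition 3 (Deterministic lower bound).** Let $S=1$, $C>2$, and let $L\ge1$ be odd. If $L\ge k-1$, then $\mathfrak R_n\ge R/(1+\tau_L)$ for every $n$. Otherwise,
$$n\le\frac{d\,(1-1/C)^k\,\Gamma_{L+2}}{4(k+1)^2}\quad\Longrightarrow\quad\mathfrak R_n\ge\frac R{4(1+\tau_L)}.$$

**Proposition 4 (Stochastic lower bound).** Let $C\ge8$ and $1\le L\le k$. If $L=k$ or $n\le d\,e^{L^2/(2k)}/(10Sk)$, then
$$\mathfrak R_n\ge\frac R{140}\,e^{-24L/\sqrt{CS}}.$$

**Proof sketch.** Take $k=2$, $C=3$, and two policies that always answer $A$ and $B$, respectively. On a random quarter of the prompts, the reference policy always answers $A$, and $B$ has reward $-R$. On the other prompts it answers $B$ with probability $2/3$. All remaining rewards equal $R$. Thus always answering $A$ is optimal and covered.

A logged pair is $AA$ with probability $\frac14+\frac34\cdot\frac19=\frac13$, and is $BB$ with probability $\frac34\cdot\frac49=\frac13$. Every comparison is a fair coin. As long as prompts do not repeat, exchanging $A$ and $B$ leaves the law of the data unchanged. The learner therefore loses $R/4$ on average.

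In general, a record reveals only the first $k$ moments of the reference probabilities. Chebyshev extrapolation determines how much mass at zero these moments can hide, and the same polynomial supplies the critic.

For stochastic policies we hide such mass in $S$ coordinates at once. Independent coordinates may sum to more than one, and simply discarding those outcomes would destroy the moment identities. We build coordinates with exponential tails and replace each infeasible outcome by a signed combination of feasible ones. The appendix contains the full proofs.

**Responses versus prompts.** By part (a), error $\varepsilon R$ with $\varepsilon\le10^{-3}$ becomes attainable at $k=\Theta(\sqrt{CS}\log(1/\varepsilon))$. At this $k$, the most likely optimal response can be absent from almost every record. Penalizing unseen responses, as in (2), gives the same guarantee only at $k$ of order $CS\log(1/\varepsilon)$.

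Fast rates do require the larger number. Fix $R\ge1$, $C\ge8$, $S$ and $d$. By part (b), a rate $n^{-\alpha}$ with $0<\alpha\le1/2$ requires $k\gtrsim\alpha^2CS\log n$ for large $n$. By (2), $k=\lceil CS\log n\rceil$ gives $\widetilde O(n^{-1/2})$. If the min-entropy grows linearly with response length, both requirements are exponential in that length.

**Connections to SPAC.** In our hard instances, one known function $f_0$ equals $r^\star$ on the support of $\pi_{\rm ref}$, and hence on that of $\pi^\star$. The class $\{f_0\}$ has zero approximation error under both policies. Its SPAC coverage coefficient is zero under the convention $0/0=0$ of Ji et al. There is also a known initial policy with $D_{\rm KL}(\pi^\star\|\pi_{\rm init})=\log2$.

Consequently, no algorithm can extend the SPAC bound by adding an approximation error measured under $\pi_{\rm ref}$ or $\pi^\star$. This is consistent with the realizable theorem, and it does not exclude an extension in the sup norm.

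## 5 Conclusion

When the reference policy is unknown, reward realizability supplies information about unlogged responses that preference pairs cannot replace. We have quantified the cost of obtaining that information from additional responses instead. The constants in the exponent remain unmatched for $S>1$, where our entropy-dependent lower bound also assumes $C\ge8$. Our hard instances have several equally good responses, and we have not studied rates under a reward margin.

---

# Appendix

## A Additional Notation

Put $a=1/M$. For a signed measure $\psi$, write $\psi^\pm$ for its positive and negative parts and $\|\psi\|$ for the sum of their masses. We say that $\psi$ *annihilates degree $L$* if it integrates every polynomial of total degree at most $L$ to zero. For a nonnegative vector $z$, write $|z|$ for the sum of its coordinates.

## B Supporting Lemmas

**Lemma 5 (Extrapolation).** Let $t_0\notin[c-w,c+w]$ and $L\ge1$. There is a finitely supported signed measure $\zeta$ on this interval such that $\delta_{t_0}-\zeta$ annihilates degree $L$ and $\|\zeta\|=T_L(|t_0-c|/w)$.

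*Proof.* Rescale so that the interval is $[-1,1]$ and $t_0>1$. Give the node $\cos(j\pi/L)$, for $0\le j\le L$, its Lagrange interpolation weight at $t_0$. This weight has sign $(-1)^j$, which is also the value of $T_L$ at the node. The absolute weights therefore sum to $T_L(t_0)$. ∎

**Lemma 6 (Binomial kernel).** Let $1\le L\le k$.

(i) If $q=\sum_jb(j)p_j$ has degree at most $L$ and $|q|\le1$ on $[0,1]$, then $\|b\|_\infty\le\sqrt{(k+1)\Gamma_L}$.

(ii) If a signed measure $\Psi$ on $[0,1]$ annihilates degree $L-1$, then
$$(k+1)\sum_j\Big(\int p_j\,d\Psi\Big)^2\le\frac{(k+1)^2\|\Psi\|^2}{\Gamma_L}.$$

(iii) We have $L^2/k\le\log\Gamma_L\le2.8L^2/k$, and $(\log\Gamma_L)/L$ is increasing in $L$. If $L\to\infty$ with $L=o(k)$, then $\log\Gamma_L\sim L^2/k$.

*Proof.* Equip $\mathbb R^{k+1}$ with the inner product of the uniform distribution, and polynomials with that of $L^2[0,1]$. The map $Bb=\sum_jb(j)p_j$ has adjoint $(B^*f)(j)=(k+1)\int_0^1fp_j$. The beta integral gives
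$$(B^*u^m)(j)=\prod_{i=1}^m\frac{j+i}{k+1+i}.$$
Also, $B$ maps $j(j-1)\cdots(j-m+1)$ to $k(k-1)\cdots(k-m+1)u^m$. Hence, for $m\le k$, $BB^*u^m$ equals $u^m/\Gamma_m$ plus terms of lower degree.

Since $BB^*$ is self-adjoint, its eigenfunctions are the orthonormal Legendre polynomials $\phi_m$, with eigenvalues $1/\Gamma_m$. The vectors $e_m=\sqrt{\Gamma_m}B^*\phi_m$ thus form an orthonormal basis, and $Be_m=\phi_m/\sqrt{\Gamma_m}$.

For (i), we have $b=\sum_{m\le L}\sqrt{\Gamma_m}\langle q,\phi_m\rangle e_m$, so $\frac1{k+1}\sum_jb(j)^2\le\Gamma_L$.

For (ii), the vector with entries $(k+1)\int p_j\,d\Psi$ has coefficient $\Gamma_m^{-1/2}\int\phi_m\,d\Psi$ along $e_m$. This vanishes for $m<L$. Apply Parseval's identity, the bound $|\phi_m|\le\sqrt{2m+1}$, and $\sum_{m=0}^k(2m+1)=(k+1)^2$.

For (iii), write $\log\Gamma_L=2\sum_{i\le L}\operatorname{artanh}(i/(k+1))$. This gives the monotonicity and the asymptotic formula. Since $\operatorname{artanh}(t)/t$ increases from $1$, the ratio of $\log\Gamma_L$ to $L(L+1)/(k+1)$ is at least $1$ and increases with $L$. At $L=k$ it is at most $\log4$, because $\Gamma_k=\binom{2k+1}k\le4^k$. Finally, $L^2/k\le L(L+1)/(k+1)\le2L^2/k$. ∎

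**Lemma 7 (Reduction to testing).** Let $\mathcal Y=Y_+\sqcup Y_-\sqcup\{\bot\}$ with $|Y_\pm|=S$. Let $Q_+$ be the law of a random $\mu\in\Delta(\mathcal Y)$ such that

- $\mu(y)\ge a$ almost surely for every $y\in Y_+$;
- $\mu(y)=0$ with probability at least $\theta$ for every $y\in Y_-$.

Obtain $Q_-$ by swapping the two blocks. Let $D_\pm$ be the law of $k$ conditionally independent draws from $\mu\sim Q_\pm$. Then $\mathfrak R_n\ge R\theta(1-\Delta)$, where
$$\Delta=\min\Big\{\frac ndD_{\rm TV}(D_+,D_-),\ \sqrt{\frac n{2d}\chi^2(D_+\|D_-)}\Big\}.$$

*Proof.* Let $\rho$ be uniform on $[d]\times[H]$. For $s\in\{\pm\}^d$, let $\pi_s$ be uniform on $Y_{s_j}$ at every prompt $(j,t)$, and let $\Pi=\{\pi_s\}$. Draw $s$ uniformly, and then draw $\pi_{\rm ref}(\cdot|(j,t))\sim Q_{s_j}$ independently across prompts. Set
$$r^\star(x,y)=\begin{cases}R,&y\ne\bot\text{ and }\pi_{\rm ref}(y|x)>0,\\-R,&\text{otherwise.}\end{cases}$$
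Both assumptions hold with $\pi^\star=\pi_s$. On logged responses, $r^\star$ equals the fixed function $f_0$ that is $-R$ at $\bot$ and $R$ elsewhere. Rewards and comparisons therefore add no information.

Draw a test prompt $x=(j,t)$. Consider a modified experiment in which each of the $n+1$ prompt draws receives its own independent $\mu$. The experiments can be coupled to agree unless a prompt repeats. Their expected losses thus differ by at most $2R(n+1)^2/H$.

In the modified experiment, the expected loss given $s$, $x$ and the data is at least $2R\theta\,(1-\widehat\pi(Y_{s_j}|x))$. Suppose that $s$ and $s'$ differ only at $j$. A record belongs to group $j$ with probability $1/d$, and otherwise has the same law under $s$ and $s'$. The two data laws are therefore at total variation distance at most $\Delta$. The first bound uses subadditivity. The second uses the chain rule, $D_{\rm KL}\le\chi^2$, and Pinsker's inequality. Since the blocks are disjoint,
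$$\mathbb E_s[1-\widehat\pi(Y_{s_j}|x)]+\mathbb E_{s'}[1-\widehat\pi(Y_{s'_j}|x)]\ge1-\Delta.$$
Average over $s$ and $x$, and let $H\to\infty$. ∎

## C Proof of Theorem 1

We use $\omega\ge2/\sqrt M$, which gives $\tau_L\ge\frac12e^{2L/\sqrt M}$.

**(a)** Take $L=k'$ in Proposition 2 and let $n\to\infty$. Since $k'\ge k/2$, this proves both upper bounds. The lower bounds are Proposition 3 with $L=k'$ and Proposition 4 with $L=k$.

**(b)** For the lower bound, take $L=\min\{k,\lceil2\sqrt{k\ell}\rceil\}\le3\sqrt M\Lambda$. If $L<k$, then $e^{L^2/(2k)}\ge e^{2\ell}\ge10Sk\,n/d$. Proposition 4 therefore applies in either case.

For the upper bound, let $L$ be the largest odd integer at most $\min\{k,\sqrt{k\ell}/2\}$. Then $L\ge\sqrt M\Lambda/6$, so the first term of (1) is at most $8Re^{-\Lambda/3}$. Lemma 6(iii) and the hypotheses give
$$\Gamma_L\le e^{0.7\ell},\qquad k+1\le e^{0.1\ell},\qquad \lambda\le2Mk^2\le2e^{0.2\ell}.$$
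The second term, in expectation, is thus at most $8R\sqrt{2\log2}\,e^{-\ell/10}\le10Re^{-\ell/10}$. Finally, $k\le M\ell$ implies $\Lambda\le\ell$.

**(c)** For $C\ge3$ we have $\omega=O(C^{-1/2})$, so $L_\star\to\infty$. Lemma 6(iii) gives $L_\star\le\sqrt{k\ell}$, and hence $\omega L_\star=o(\ell)$. Fix $\epsilon\in(0,1)$.

Let $L$ be the largest odd integer at most $(1-\epsilon)L_\star$. By Lemma 6(iii), $\log\Gamma_L\le(1-\epsilon)\ell$. Proposition 2 yields
$$\mathfrak R_n\le8Re^{-\omega L}+Re^{-\epsilon\ell/2+o(\ell)}=Re^{-(1-\epsilon+o(1))\omega L_\star}.$$

Next let $L$ be the smallest odd integer at least $(1+\epsilon)(L_\star+1)$. Either $L\ge k-1$, or
$$\log\Gamma_{L+2}\ge(1+\epsilon)\log\Gamma_{L_\star+1}>(1+\epsilon)\ell.$$
In the second case the sample-size condition of Proposition 3 eventually holds, because $\log k+k/C=o(\ell)$. In both cases $\mathfrak R_n\ge Re^{-(1+\epsilon+o(1))\omega L_\star}$. Let $\epsilon\to0$.

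If $\ell=o(k)$, Lemma 6(iii) gives $L_\star\sim\sqrt{k\ell}$. If $C\to\infty$, then $\omega\sim2/\sqrt C$. This proves the last claim. ∎

### C.1 Proof of the Upper Bound (Proposition 2)

First suppose that, for some $K>0$ and $\epsilon\ge0$,
$$q(v)\ge\max\{0,1-Kv\}\ \text{ on }[0,1-a],\qquad q(u)\le\epsilon\ \text{ on }[a,1],\tag{3}$$
and take $\lambda=KM/(2\tanh R)$.

Fix $\pi'\in\Pi$ and a prompt $x$. Let $u$ and $v$ be the reference probabilities of $g_{\pi^\star}(x)$ and $g_{\pi'}(x)$. The first response is optimal, and $u\ge a$ by Assumption 2. Write the reward gap between them as $2Rz$, with $z\in[0,1]$.

If the responses differ, then $v\le1-a$. The conditional mean of one summand of $\widehat G(\pi^\star,\pi')$ is
$$q(v)-q(u)+2\lambda uv\tanh(Rz)\ \ge\ q(v)-\epsilon+Kvz\ \ge\ z\,(q(v)+Kv)-\epsilon\ \ge\ z-\epsilon.$$
The first inequality uses $\tanh(Rz)\ge z\tanh R$, and the rest uses (3). If the responses coincide, the summand and $z$ are both zero, so the mean is again at least $z-\epsilon$.

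Write $G=\mathbb E\widehat G$. We have shown that $G(\pi^\star,\pi')\ge\mathrm{SubOpt}(g_{\pi'})/(2R)-\epsilon$. Averaging over $\widehat p$ and using Step 2 of the algorithm gives
$$\mathrm{SubOpt}(\widehat\pi)\le2R\epsilon+2R\max_{\pi'}\,(G-\widehat G)(\pi^\star,\pi').$$
Each summand is bounded in absolute value by $2\|b\|_\infty+\lambda$. By Hoeffding's inequality and a union bound, the maximum is at most
$$(2\|b\|_\infty+\lambda)\sqrt{2\log(|\Pi|/\delta)/n}$$
with probability at least $1-\delta$. The sub-Gaussian maximal inequality gives the bound in expectation.

It remains to verify (3). For the Chebyshev choice, the argument of $T_L$ is at least $-1$ on $[0,1-a]$ and at most $1$ on $[a,1]$. As $L$ is odd, $q\ge0$ on the first interval and $q\le2/(1+\tau_L)$ on the second.

Moreover, $q(0)=1$ and $|q|\le1$ on $[0,1]$. Markov's polynomial inequality states that a polynomial of degree $L$ bounded by $1$ on $[0,1]$ has derivative bounded by $2L^2$ there. So (3) holds with $K=2L^2$, and Lemma 6(i) gives (1).

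For $q(u)=(1-u)^k$, condition (3) holds with $K=k$ and $\epsilon=e^{-k/M}$. Here $b(j)=\mathbf 1\{j=0\}$, which gives (2). ∎

### C.2 Proof of the Deterministic Lower Bound (Proposition 3)

Apply Lemma 5 to $[a,1-a]$ and $t_0=0$, and set $\psi=\delta_0-\zeta$. Then $\psi$ annihilates degree $L$ and $\|\psi\|=1+\tau_L$. Let a bar denote reflection under $v\mapsto1-v$, and define
$$P=\frac{\psi^++\overline{\psi^-}}{1+\tau_L}.$$
This is a probability measure on $\{0\}\cup[a,1-a]$, with mass $1/(1+\tau_L)$ at zero. For any polynomial $f$,
$$\int f\,d(P-\overline P)=\frac1{1+\tau_L}\int\big(f(v)-f(1-v)\big)\,d\psi(v).$$
If $\deg f\le L+1$, the integrand has degree at most $L$, because $L+1$ is even. Thus $P-\overline P$ annihilates degree $L+1$.

In Lemma 7, take $\mu(\bot)=0$ and $\mu(Y_-)\sim P$. If $k\le L+1$, then $D_+=D_-$, which proves the first claim.

Otherwise use $P'=\frac12P+\frac12\mathrm{Unif}[a,1-a]$ in place of $P$, so that $\theta=1/(2(1+\tau_L))$. The measure $\Psi=P'-\overline{P'}$ annihilates degree $L+1$ and has norm at most $1$.

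For $t\in[0,1]$ and $v=a+(1-2a)t$, we have $v\ge(1-a)t$ and $1-v\ge(1-a)(1-t)$. The uniform component therefore gives each possible count of $Y_-$ probability at least $(1-a)^k/(2(k+1))$. This count is a sufficient statistic, so Lemma 6(ii) yields
$$\chi^2(D_+\|D_-)\le\frac{2(k+1)}{(1-a)^k}\sum_j\Big(\int p_j\,d\Psi\Big)^2\le\frac{2(k+1)^2}{(1-a)^k\,\Gamma_{L+2}}.$$
The condition on $n$ gives $\Delta\le1/2$ in Lemma 7. ∎

### C.3 Proof of the Stochastic Lower Bound (Proposition 4)

Lemma 8 below provides probability measures $\nu_0,\nu_1$ with equal moments up to order $L$. By that lemma and $Sa\le1/8$, any product of at most $S$ factors chosen from $\{\nu_0,\nu_1\}$ satisfies
$$\mathbb E\,e^{16L|z|}\le e^{4L}.\tag{4}$$
The measure $\Phi=\nu_0^{\otimes S}-\nu_1^{\otimes S}$ annihilates degree $L$.

**Step 1: enforcing the mass constraint.** Let
$$\Omega=\{z\in[0,\infty)^S:|z|\le1/2\},\qquad \Omega_1=\Omega\cap[a,\infty)^S.$$
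For a nonnegative $z\notin\Omega$, consider the line $z(\alpha)=(1-\alpha)2a\mathbf 1+\alpha z$. For $0\le\alpha\le1/(4|z|)$ it lies in $\Omega_1$: its coordinates are at least $a$, and their sum is at most $2Sa+1/4\le1/2$.

Apply Lemma 5 along this line with $t_0=1$. We obtain a signed measure $\zeta_z$ on $\Omega_1$ such that $\delta_z-\zeta_z$ annihilates degree $L$ and
$$\|\zeta_z\|=T_L(8|z|-1)\le(16|z|)^L\le e^{6L|z|}.$$
Set $Z=\int_{\Omega^c}\zeta_z\,d\Phi(z)$. Outside $\Omega$ we have $e^{6L|z|}\le e^{-5L}e^{16L|z|}$, so (4) gives $\|Z\|\le2e^{-L}$. By construction, $\Phi|_\Omega+Z$ annihilates degree $L$.

The positive measures
$$\widetilde P_0=\nu_0^{\otimes S}|_\Omega+Z^+,\qquad \widetilde P_1=\nu_1^{\otimes S}|_\Omega+Z^-$$
therefore have the same mass $m\le1+2/e<2$. Define probability measures
$$P_i=\tfrac12\widetilde P_i+(1-m/2)\,\delta_{a\mathbf 1},\qquad i=0,1.$$
Then $P_0$ is supported on $\Omega$, $P_1$ is supported on $\Omega_1$, and $P_0-P_1$ annihilates degree $L$. With $\theta_0=\nu_0(\{0\})$, independence and (4) give, for every coordinate $y$,
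$$P_0(z_y=0)\ge\tfrac12\theta_0(1-e^{-4L})\ge0.49\,\theta_0.$$

Define $Q_+$ by drawing the masses on $Y_+$ from $P_1$ and, independently, those on $Y_-$ from $P_0$. Assign the remaining mass to $\bot$. Lemma 7 applies with $\theta=0.49\,\theta_0$.

**Step 2: indistinguishability.** With one block fixed, the probability of any response sequence is a polynomial of degree at most $k$ in the other block. If $L=k$, it follows that $D_+=D_-$.

Suppose that $L<k$. Fix the masses of one block in $\Omega$, and fix an event about the $k$ responses. Let $F(z)$ be its probability when the other block has masses $z\in\Omega$. Put $F=0$ outside $\Omega$, so that
$$2\int F\,d(P_0-P_1)=\int F\,d\Phi+\int F\,dZ.$$
The last term is at most $2e^{-L}$ in absolute value. To bound the first, replace $\nu_0$ by $\nu_1$ one coordinate at a time.

At the step for coordinate $y$, the other coordinates sum to more than $5/16$ with probability at most $e^{-L}$, by (4). Otherwise the whole segment $0\le z_y\le3/16$ lies in $\Omega$. On this segment the response distribution is $(1-u)\mu^0+u\mu^1$, where $u=16z_y/3$ and $\mu^0,\mu^1$ are the endpoint distributions.

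Conditioning on the number of draws from $\mu^1$ shows that $F=\sum_jc_jp_j(u)$ with $c_j\in[0,1]$. Cauchy–Schwarz and Lemma 6(ii)–(iii) give
$$\Big|\int F\,d(\nu_0-\nu_1)\Big|\le\frac{2(k+1)}{\sqrt{\Gamma_L}}\le2(k+1)e^{-L^2/(2k)}.$$
Sum over the $S$ coordinates, and change the two blocks one after the other. Since $e^{-L}\le e^{-L^2/(2k)}$,
$$D_{\rm TV}(D_+,D_-)\le\big(S(2k+3)+2\big)e^{-L^2/(2k)}\le5Sk\,e^{-L^2/(2k)}.$$
Under either hypothesis of the proposition, $\Delta\le1/2$. Lemmas 7 and 8 now give $\mathfrak R_n\ge0.245R\theta_0\ge\frac R{140}e^{-24L\sqrt a}$. ∎

#### C.3.1 Lemma 8 and Its Proof

**Lemma 8.** Let $0<a\le1/8$ and $L\ge1$. There are finitely supported probability measures $\nu_0$ on $[0,3/16]$ and $\nu_1$ on $[a,3/16]$ such that $\nu_0-\nu_1$ annihilates degree $L$ and
$$\nu_0(\{0\})=\theta_0:=\tfrac1{32}e^{-24L\sqrt a},\qquad \int e^{16Lz}\,d\nu_i(z)\le e^{32La}\quad(i=0,1).$$

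*Proof.* Put $\gamma=16L$, $h=1/(32L^2)$ and $\beta=a/h$, so that $\gamma h=1/(2L)$. Use the nodes $a+ht$ for $t\in\{0,2\}\cup\{1,4,\dots,L^2\}$. They all lie in $[a,3/16]$. Their Lagrange weights at zero are
$$w_t=\prod_{t'\ne t}\frac{\beta+t'}{t'-t}.$$
Hence $\psi=\delta_0-\sum_tw_t\delta_{a+ht}$ annihilates degree $L$.

Let $A=\prod_{i=1}^L(1+\beta/i^2)$. Euler's product for $\sinh$ gives $A\le e^{\pi\sqrt\beta}$. We have
$$|w_0|=\frac{\beta+2}2A,\qquad |w_2|=\frac\beta2A\prod_{i=1}^L\frac{i^2}{|i^2-2|}\le6\beta A,$$
where the inequality uses $\prod_{i\ge3}i^2/(i^2-4)=6$.

For $1\le j\le L$, use the identity $\prod_{0\le i\le L,\,i\ne j}|i^2-j^2|=(L-j)!(L+j)!/2$ and the bound
$$\frac{L!^2}{(L-j)!(L+j)!}=\prod_{i=1}^j\Big(1-\frac j{L+i}\Big)\le e^{-\gamma hj^2}.$$
They give
$$|w_{j^2}|\le\frac{2\beta(\beta+2)A}{(\beta+j^2)\,|j^2-2|}\,e^{-\gamma hj^2}.$$

Since $j^2-2\ge j(j-1)$ for $j\ge2$, we have $\sum_{j\ge1}1/|j^2-2|\le2$. Also, $e^{2\gamma h}-1\le4\gamma h$ and $1-e^{-\gamma hj^2}\le\gamma hj^2$. Therefore
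$$\sum_t|w_t|\le A(10.5\beta+9),\qquad \sum_t|w_t|(e^{\gamma ht}-1)\le\gamma a\,A(4\beta+32).$$
Both $A(10.5\beta+9)$ and $A(4\beta+32)$ are at most
$$32A(1+\beta/2)\le32e^{(\pi+1)\sqrt\beta}\le1/\theta_0,$$
because $(\pi+1)\sqrt{32}<24$.

The measures $\psi^+$ and $\psi^-$ thus have a common mass $m\le1/\theta_0$. Define
$$\nu_0=\theta_0\psi^++(1-\theta_0m)\delta_a,\qquad \nu_1=\theta_0\psi^-+(1-\theta_0m)\delta_a.$$
These have the required supports, moments and atom at zero. Finally,
$$\int e^{\gamma(z-a)}\,d\nu_i(z)\le1+\theta_0\sum_t|w_t|(e^{\gamma ht}-1)\le1+\gamma a\le e^{\gamma a},$$
which is the claimed exponential moment bound. ∎
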